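# Testing Large Submatrices of a Precision Matrix: The Minimax Cost of Adjusting for Outside Genes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian graphical model on $p$ genes, two pathways are conditionally independent when a submatrix of the precision matrix vanishes. A test of this hypothesis must adjust for the outside genes linked to the two pathways, without knowing which genes these are. We ask how many such genes can be adjusted for at no cost. For groups of sizes $a\le b$ with at most $s$ outside neighbors in total, we determine the minimax separation rate up to constants. We assume that $b+s\log p$ is at most a small multiple of the sample size $n$, that $a+b\le p/2$, and that $s^2\le p^{1-\gamma}$ for a fixed $\gamma>0$. When $a=b=d$, the rate of an oracle that knows the neighbors is attainable if and only if
$$s\lesssim\min\Big\{\frac{\sqrt{nd}}{\log p},\ \frac{n^{2/3}}{(\log p)^{1/3}}\Big\}.$$
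Grouping therefore lifts the familiar $\sqrt n$ sparsity barrier, but only as far as a second barrier at $n^{2/3}$.

The optimal test uses an exhaustive search and needs no eigenvalue condition. For equal group sizes, polynomially growing dimensions and bounded eigenvalues, a polynomial time test comes within any factor $n^\epsilon$ of the oracle rate when $s\lesssim\sqrt n$. Under the bipartite planted clique conjecture, this exponent $1/2$ cannot be improved in polynomial time.

**Keywords:** Between pathway interactions; canonical correlation; computational barrier; Gaussian graphical model; minimax separation; precision matrix; testing submatrices

## 1 Introduction

Inference at the parametric rate for one entry of a high-dimensional precision matrix requires a very sparse graph. The degrees can be at most of order $\sqrt n/\log p$ (Ren et al., 2015). Xia, Cai and Cai (2018) moved from entries to submatrices in order to detect interactions between gene pathways. Their theory keeps the group sizes fixed, and its Lasso implementation assumes degrees $o\{\sqrt n/(\log p)^{3/2}\}$.

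This paper asks whether the $\sqrt n$ barrier applies to a hypothesis about a whole submatrix. We first explain why the answer is not evident, and then state the results.

### 1.1 Pathways and Their Outside Neighbors

The breast cancer study of Xia, Cai and Cai (2018) has $n=295$ subjects and submatrices as large as $97\times110$. One pathway in that study is found to interact with 92 gene subgroups. It is thus natural to let both the groups and their neighborhoods grow with $n$.

Growth of the groups has two opposite effects. A statistic that pools many entries has a large standard deviation, so it can tolerate more bias. On the other hand, an outside gene that is weakly linked to every member of both groups biases all the entries at once, and may still be too weak to detect. The problem is to find the balance between these effects.

### 1.2 The Cost of Adjustment

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors and let $\Omega=\Sigma^{-1}=(\omega_{ij})$. Let $\mathcal I,\mathcal J$ be disjoint index sets of sizes $a\le b$, and let $\mathcal O$ be the set of remaining indices. We test
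$$H_0:\Omega_{\mathcal I\mathcal J}=0\quad\text{versus}\quad H_1:\Omega_{\mathcal I\mathcal J}\ne0 .$$
The *outside neighborhood* of the pair is
$$S(\Omega)=\{j\in\mathcal O:\ \omega_{ij}\ne0\text{ for some }i\in\mathcal I\cup\mathcal J\}.$$
Let $\mathcal G(s)$ contain all positive definite $\Omega$ with $|S(\Omega)|\le s$. The graph is unrestricted within $\mathcal I\cup\mathcal J$ and within $\mathcal O$. Let $\mathcal G(s,C_0)$ be the subclass with eigenvalues in $[C_0^{-1},C_0]$. We measure the interaction by
$$\Delta(\Omega)=\big\|\Omega_{\mathcal I\mathcal I}^{-1/2}\Omega_{\mathcal I\mathcal J}\Omega_{\mathcal J\mathcal J}^{-1/2}\big\|_F^2 .$$
On $\mathcal G(s,C_0)$ this is within a factor $C_0^2$ of $\|\Omega_{\mathcal I\mathcal J}\|_F^2$.

Write $x=s\log p$. Suppose that $b+x\le cn$ for a small constant $c$, that $a+b\le p/2$, and that $s^2\le p^{1-\gamma}$. Our main result is that, at a fixed level, the smallest uniformly detectable value of $\Delta$ is of order
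$$\frac{\sqrt{ab}}{n}+\frac{s\sqrt{abx}}{n^2}+\frac{x\sqrt{(a+x)(b+x)}}{n^2}.\tag{1}$$
The first term is the rate of an oracle that knows $S(\Omega)$. The third comes from outside effects of rank one. The second produces the exponent $2/3$. For large groups it comes from outside effects of the intermediate rank $\sqrt{s\log p}$.

Two extreme cases of (1) are familiar. For $a=b=1$ it is the square of the estimation rate $n^{-1/2}+s\log p/n$ of Ren et al. (2015), whose method also covers submatrices of bounded size. With no outside genes, the lower bound $\sqrt{ab}/n$ is due to Ramdas et al. (2016). Chang et al. (2025) test conditional independence of large vectors against alternatives measured in the maximum norm. Xie and Huang (2026) obtain separation rates and computational barriers for a scalar linear functional in sparse regression. We know of no earlier result that gives the joint dependence on $(a,b,s)$ in (1) or the threshold $n^{2/3}$.

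The usual bound on the bias by a product of two regression errors does not give (1). For $a=b=d$, the optimal squared error of a row-sparse regression is of order $s(d+\log p)/n$ (Lounici et al., 2011). The square of this error is below $d/n$ only if $s\lesssim\sqrt{nd}/(d+\log p)$, a bound that never exceeds $\sqrt n$. Our procedure selects an adjustment set and controls the whole spectrum of the dependence that this set leaves unexplained.

Several ingredients are borrowed. Selecting controls for both groups follows Belloni et al. (2014), and testing on a separate subsample follows Wasserman and Roeder (2009). Misra et al. (2020) avoid eigenvalue conditions by checking a candidate neighborhood against all competing sets. Cai and Wu (2020) combine a sum of squares with a spectral scan in sparse matrix detection.

### 1.3 Structure of the Paper

Section 2 constructs the test. Section 3 gives the minimax rate, the limiting size and power, and a consequence for multiple testing. Section 4 treats polynomial time tests, and Section 5 discusses the limits of the results. The proofs are in the Supplement that follows.

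## 2 Testing A Given Submatrix

### 2.1 Notation and Definitions

We write $|v|_q$ for the $\ell_q$ norm of a vector and $v_+$ for its positive part. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The constants $c,C$ may change from line to line and are absolute unless stated otherwise. Throughout, $s\ge1$ and $|\mathcal O|\ge2s$, so that $x=s\log p\ge s$. Put
$$\beta(z)=s\sqrt{abz}+z\sqrt{(a+z)(b+z)}.$$
For a level $\alpha$, let $y=\log(1/\alpha)$ and
$$\psi_\alpha=\frac{\sqrt{aby}+y}{n}+\frac{\beta(x)}{n^2}.\tag{2}$$

For disjoint index sets $A,B,T$, let $\Sigma_{AB\cdot T}$ be the conditional covariance of $X_A$ and $X_B$ given $X_T$, and put
$$\Gamma(A,B\mid T)=\Sigma_{AA\cdot T}^{-1/2}\Sigma_{AB\cdot T}\Sigma_{BB\cdot T}^{-1/2}.$$
Let $k=\min(|A|,|B|)$ and $\ell=\max(|A|,|B|)$. The singular values $\rho_1\ge\dots\ge\rho_k$ of $\Gamma(A,B\mid T)$ are the partial canonical correlations. Inverting a partitioned covariance matrix preserves its canonical correlations. Hence
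$$\Delta(\Omega)=\|\Gamma(\mathcal I,\mathcal J\mid T)\|_F^2\quad\text{whenever }S(\Omega)\subset T\subset\mathcal O.\tag{3}$$

### 2.2 Testing Procedure

Given $N$ observations, regress $X_A$ and $X_B$ on $X_T$ and an intercept. Let $\hat\rho_1\ge\dots\ge\hat\rho_k$ be the sample canonical correlations of the residuals. With $m=N-1-|T|$ and $\nu=m-\ell$, define
$$\lambda_j=\frac{m\rho_j^2}{1-\rho_j^2},\qquad \hat\lambda_j=\frac{\nu\hat\rho_j^2}{1-\hat\rho_j^2}-\ell,\qquad V(A,B\mid T)=\sum_{j=1}^k\hat\lambda_j-\frac{k\ell(k+1)}{\nu-k-1}.$$
Thus $V$ is the Lawley–Hotelling trace, centered at its null mean.

The trace can miss dependence that is concentrated in a few directions. We therefore also use the following norm on $\mathbb R^k$:
$$|v|_{[t]}=\min_{v=u+w}\Big\{\frac{|u|_\infty}{\sqrt{k\ell}}+\frac{|w|_2}{\sqrt{t(\ell+t)}}\Big\}.$$
Its two scales are those of a typical noise spectrum and of a deviation with probability $e^{-t}$. For a number $z\ge x$, set
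$$D(A,B\mid T)=\frac{V(A,B\mid T)_+}{\sqrt{k\ell z}+z}+|\hat\lambda_+|_{[z]} .$$

The procedure has two steps.

1. From the first $n_1$ observations, compute
$$\hat T\in\arg\min_{T\subset\mathcal O,\ |T|=s}\ \ \max_{U\subset\mathcal O\setminus T,\ |U|=s}\ \ \max_{A\in\{\mathcal I,\mathcal J\}}D(A,U\mid T).\tag{4}$$
2. From the other $n-n_1$ observations, compute $\hat V=V(\mathcal I,\mathcal J\mid\hat T)$. Reject $H_0$ when $\hat V$ is large.

The values of $n_1$ and $z$ and the critical value are specified in the theorems.

## 3 Theories on Testing A Given Submatrix

### 3.1 Minimax Separation Rate

We use two conditions.

**(C1)** $0<\alpha\le0.1$ and $b+x+y\le c_0n$, where $c_0\in(0,1)$ is a sufficiently small absolute constant.

**(C2)** $a+b\le p/2$ and $s^2\le p^{1-\gamma}$ for a constant $\gamma\in(0,1)$.

**Theorem 1.** *Assume (C1), and take $n_1=\lfloor n/2\rfloor$ and $z=x+y$. There are absolute constants $C_1,C_2$ such that, for every $\Omega\in\mathcal G(s)$,*
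$$P(\hat V\ge C_1n\psi_\alpha)\le\alpha\quad\text{if }\Omega_{\mathcal I\mathcal J}=0,$$
$$P(\hat V\ge C_1n\psi_\alpha)\ge1-\alpha\quad\text{if }\Delta(\Omega)\ge C_2\psi_\alpha .$$

No test does better, even for well conditioned matrices.

**Theorem 2.** *Assume (C1) and (C2), and let $C_0>1$. There is $c=c(\gamma,C_0)>0$ with the following property. Any test that rejects with probability at most $\alpha$ under $N_p(0,I)$ has power at most $1/2$ at some $\Omega\in\mathcal G(s,C_0)$ with $\Delta(\Omega)\ge c\psi_\alpha$.*

Define the minimax separation as the infimum of the numbers $\delta$ for which some level $\alpha$ test has power at least $1-\alpha$ whenever $\Delta\ge\delta$. For an oracle that knows $S(\Omega)$ and for fixed $\alpha$, it is of order $\sqrt{ab}/n$. This follows from Lemma 1 and Step 1 of the proof of Theorem 2. Since
$$\beta(x)\asymp s\sqrt{abx}+x\sqrt{ab}+x^{3/2}\sqrt b+x^2,\tag{5}$$
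the two theorems answer our question.

**Corollary 1.** *Under (C1) and (C2), the minimax separation over either $\mathcal G(s)$ or $\mathcal G(s,C_0)$ is of order $\psi_\alpha$. For fixed $\alpha$, it has the oracle order $\sqrt{ab}/n$ if and only if $s=O(s^*)$, where*
$$s^*=\min\Big\{\frac{n^{1/2}(ab)^{1/4}}{\log p},\ \frac{n^{2/3}a^{1/3}}{\log p},\ \frac{n^{2/3}}{(\log p)^{1/3}}\Big\}.$$

For $a=b$ the middle term is redundant, which gives the threshold in the abstract. For one gene against a pathway, $s^*=\min\{n^{1/2}b^{1/4},n^{2/3}\}/\log p$.

**Remark 1.** The following heuristic explains the exponent $2/3$. Let $a=b=d$ be large, and suppose that $s$ outside genes have $r$ squared canonical correlations of size $\lambda/n$ with each group. A spectral scan misses these genes if $\lambda\ll\sqrt{sd}$. A trace scan misses them if $r\lambda\ll s\sqrt{d\log p}$. They can change $\Delta$ by $r\lambda^2/n^2$, and under the two constraints this is largest at $r\asymp\sqrt{s\log p}$. The resulting value $ds^{3/2}\sqrt{\log p}/n^2$ reaches $d/n$ at $s\asymp n^{2/3}/(\log p)^{1/3}$.

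### 3.2 Asymptotic Size and Power

Below the threshold, a chi-squared quantile can replace the critical value in Theorem 1. Only a vanishing fraction of the sample is then needed for selection. Let $\chi^2_{ab}(\delta)$ denote a chi-squared variable with $ab$ degrees of freedom and noncentrality $\delta$. Let $q_\alpha$ be the $1-\alpha$ quantile of $\chi^2_{ab}(0)$.

**Theorem 3.** *Let $n,p\to\infty$ with $b=o(n)$ and $s=o(s^*)$, and fix $\alpha\in(0,1)$. Take $z=x$ and $n_1=\lceil ne_n^{1/4}\rceil$, where $e_n=\beta(x)/(n\sqrt{ab})+(b+x)/n$. Then*
$$\sup_{\Omega\in\mathcal G(s)}\Big|P(\hat V+ab\ge q_\alpha)-P\big\{\chi^2_{ab}(n\Delta(\Omega))\ge q_\alpha\big\}\Big|\to0 .$$

In particular, the size tends to $\alpha$, and the limiting power does not depend on the outside genes. The classes $\mathcal G(s)$ are nested, so $s$ need only be an upper bound on the number of neighbors.

### 3.3 Multiple Testing of Submatrices

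Theorem 1 tracks the dependence on $\alpha$, so a union bound gives a simultaneous statement.

**Corollary 2.** *Let $\alpha\le0.1$, and consider $\mathcal M$ pairs of disjoint groups, each with its own $(a,b,s)$. Suppose that each pair has at most $s$ outside neighbors and satisfies (C1) at level $\alpha/\mathcal M$. Apply the test of Theorem 1 at that level. With probability at least $1-\alpha$, no null pair is rejected and every pair with $\Delta\ge C_2\psi_{\alpha/\mathcal M}$ is rejected. In particular, the false discovery rate is at most $\alpha$.*

Multiplicity changes only the first term of (2). The adjustment term $\beta(x)/n^2$ is unaffected.

## 4 Testing in Polynomial Time

The search in (4) takes time exponential in $s$. We now study efficient tests in the following regime.

**(C3)** $a=b=d=\lceil n^\kappa\rceil$, $s=\lceil n^\sigma\rceil$ and $p=\lceil n^\tau\rceil$, for constants $\kappa,\sigma\in(0,1)$ and $\tau>\max(1,2\sigma)$. The parameter space is $\mathcal G(s,C_0)$ for a fixed $C_0>1$.

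Running time counts real arithmetic operations, and Gaussian and uniform variables can be sampled at unit cost. A test is *consistent at separation* $\delta_n$ if both error probabilities tend to zero, uniformly over $\Delta=0$ and over $\Delta\ge\delta_n$.

### 4.1 Testing Procedure

Fix $\epsilon>0$ and put $\psi_{\rm poly}=d/n+ds^2/n^2$.

1. Split the first half of the sample into $R=\lceil\log^2n\rceil$ batches of nearly equal size. Start with $T=\emptyset$.
2. On each batch in turn, compute $V(\mathcal I\cup\mathcal J,\{i\}\mid T)$ for all $i\in\mathcal O\setminus T$. Add to $T$ the $s$ indices with the largest values.
3. On the second half, reject $H_0$ if $V(\mathcal I,\mathcal J\mid T)\ge n^{1+\epsilon/2}\psi_{\rm poly}$.

### 4.2 Theoretical Properties

The lower bound assumes the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**(BPC)** Let $N_1,N_2$ be polynomially related, and let $k_i=o(\sqrt{N_i})$. Consider an $N_1\times N_2$ matrix of independent fair bits, and the same matrix with a uniformly placed $k_1\times k_2$ submatrix set to one. No randomized polynomial time algorithm distinguishes the two with both error probabilities tending to zero.

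**Theorem 4.** *Assume (C3) and let $\epsilon>0$.*

*(a) The test of Section 4.1 is consistent at separation $n^\epsilon\psi_{\rm poly}$.*

*(b) Under (BPC), no randomized polynomial time test is consistent at separation $n^{-\epsilon}\min\{1,ds^2/n^2\}$.*

**Remark 2.** Suppose that $1/2<\sigma<\min\{(1+\kappa)/2,\,2/3\}$. Then Theorem 3 applies, and the oracle rate $d/n$ is attainable. Under (BPC), every polynomial time test misses this rate by a power of $n$. Thus the $\sqrt n$ barrier, which is statistical for one entry, becomes computational for a pair of large groups.

## 5 Discussions

### 5.1 Other Sparsity Classes

The parameter $s$ counts the union of the outside neighbors of the two groups. If one assumes only that each gene has at most $s_0$ neighbors, the upper bounds apply with $s=(a+b)s_0$. We do not claim that they are optimal for that smaller class.

### 5.2 Remaining Regimes

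The minimax rate is not determined here when $p\lesssim s^2$ or when a group is larger than the sample. The bounds of Theorem 4 do not match when $ds^2$ exceeds $n^2$ by a power of $n$. The test based on (4) serves to identify the statistical limit, and we have not studied its numerical performance.

## Supplement: Proofs

### S.1 Sample Canonical Correlations

Fix $A,B,T$ and put $\Lambda=\operatorname{diag}(\lambda)$. We begin with the classical canonical form (Anderson, 2003). The residual cross-product matrix is Wishart with $m$ degrees of freedom. Canonical correlations are invariant under nonsingular transformations within each group. We may therefore represent the larger group by an $m\times\ell$ standard Gaussian matrix $\mathbf X$, whose first $k$ columns we call $\mathbf X_1$. The smaller group is then $\mathbf X_1(\Lambda/m)^{1/2}$ plus independent standard Gaussian noise.

Rotate the column space of $\mathbf X$ onto the first $\ell$ coordinates. This gives independent matrices $M,Z\in\mathbb R^{\ell\times k}$ and $W\in\mathbb R^{\nu\times k}$, where $Z,W$ are standard Gaussian and
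$$M^\top M=\Lambda^{1/2}(\mathbf X_1^\top\mathbf X_1/m)\Lambda^{1/2}.$$
Put $E=W^\top W/\nu$ and $F=(M+Z)^\top(M+Z)-\ell E$. Then $\hat\lambda$ is the spectrum of $E^{-1/2}FE^{-1/2}$, and
$$V=\operatorname{tr}\{E^{-1}(M+Z)^\top(M+Z)\}-\ell\,\mathbb E\operatorname{tr}E^{-1}.\tag{6}$$
For $\ell\le cm$, the inverse Wishart moment formulas (von Rosen, 1988) give
$$\operatorname{Var}(\operatorname{tr}E^{-1})=\frac{2k\nu^2(\nu-1)}{(\nu-k)(\nu-k-1)^2(\nu-k-3)}\le\frac{Ck}{\nu}.\tag{7}$$

**Lemma 1.** *If $t\ge1$ and $\ell+t\le cm$, then with probability at least $1-Ce^{-t}$ the following hold.*

*(a) $\ \frac18|\lambda|_1-C(\sqrt{k\ell t}+t)\le V\le5|\lambda|_1+C(\sqrt{k\ell t}+t)$.*

*(b) $\ |\lambda|_{[t]}\le8|\hat\lambda_+|_{[t]}+C$. If $\lambda=0$, then $|\hat\lambda_+|_{[t]}\le C$.*

*Proof.* The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Hence the event
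$$\mathcal E=\{\tfrac12I\preceq E\preceq2I,\ \ \tfrac12\Lambda\preceq M^\top M\preceq2\Lambda\}$$
has probability at least $1-4e^{-c'm}$ for an absolute $c'>0$. This event is independent of $Z$.

(a) Condition on $M,W$ in $\mathcal E$ and expand (6). The signal term $\operatorname{tr}(E^{-1}M^\top M)$ lies between $|\lambda|_1/4$ and $4|\lambda|_1$. The cross term is centered Gaussian with variance at most $32|\lambda|_1$. With probability at least $1-2e^{-t}$, its absolute value is at most
$$8\sqrt{t|\lambda|_1}\le|\lambda|_1/8+128t.$$
The term $\operatorname{tr}(E^{-1}Z^\top Z)$ is a sum of $k\ell$ independent $\chi_1^2$ variables with weights at most 2. By Bernstein's inequality, it is within $C(\sqrt{k\ell t}+t)$ of $\ell\operatorname{tr}E^{-1}$ with probability at least $1-2e^{-t}$.

It remains to control $\operatorname{tr}E^{-1}$. On $\mathcal E$ it equals $f(W)=\sum_j\min\{2,\nu/\sigma_j(W)^2\}$, where the $\sigma_j(W)$ are singular values. The function $f$ is $C\sqrt{k/\nu}$-Lipschitz in Frobenius norm. Gaussian concentration gives $|f-\mathbb Ef|\le C\sqrt{kt/\nu}$ with probability at least $1-2e^{-t}$. By (7) and Chebyshev's inequality, there is an outcome in $\mathcal E$ at which $f$ and $\operatorname{tr}E^{-1}$ are both within $C\sqrt{k/\nu}$ of their means. So the two means differ by at most $C\sqrt{k/\nu}$. Since $\ell\sqrt{kt/\nu}\le\sqrt{k\ell t}$, part (a) follows.

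(b) For a symmetric matrix, let $|\cdot|_{[t]}$ denote the norm of its spectrum. The vector norm is invariant under permutations and sign changes, so this defines a unitarily invariant norm. In particular, it is monotone on positive semidefinite matrices.

Let $G$ be $N\times k$ standard Gaussian with $N\ge k$. The set of matrices $G_0$ with $\|G_0^\top G_0-NI\|\le C\sqrt{kN}$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-t}$ we can write $G=G_0+G_1$, with $G_0$ in this set and $\|G_1\|_F\le\sqrt{2t}$. As $\|G_0\|\le C\sqrt N$, we obtain
$$G^\top G-NI=R_0+R_1,\qquad\|R_0\|\le C\sqrt{kN},\qquad\|R_1\|_F\le C(\sqrt{Nt}+t).$$

Let $\Pi$ be a rank $k$ orthogonal projection, chosen as a function of $M$, with $\Pi M=M$. Apply the last display with $N=\ell$, $N=\nu$ and $N=k$. With probability at least $1-3e^{-t}$,
$$|Z^\top Z-\ell I|_{[t]}+\ell\,|E-I|_{[t]}+|Z^\top\Pi Z|_{[t]}\le C.\tag{8}$$
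Completing a square gives $M^\top Z+Z^\top M\succeq-\frac12M^\top M-2Z^\top\Pi Z$. Let $F_+$ be the positive semidefinite part of $F$. On $\mathcal E$,
$$\tfrac14\Lambda\preceq F_++2Z^\top\Pi Z-(Z^\top Z-\ell I)+\ell(E-I).$$
Hence $|\lambda|_{[t]}\le4|F_+|_{[t]}+C$. By Ostrowski's theorem, each ordered eigenvalue of $E^{-1/2}FE^{-1/2}$ is the corresponding eigenvalue of $F$ times a factor in $[1/2,2]$. This proves the first claim. If $\lambda=0$, then $M=0$, and (8) gives $|F|_{[t]}\le C$. This proves the second. ∎

### S.2 The Selected Set

**Lemma 2.** *Let $\Omega\in\mathcal G(s)$, $z\ge x$ and $b+z\le cn_1$. Put $\eta=C(b+z)/n_1\le1/2$ and $\delta=C\sqrt{\beta(z)}/n_1$. With probability at least $1-e^{-z}/2$, the matrix $\Gamma_0=\Gamma(\mathcal I,\mathcal J\mid\hat T)$ satisfies*
$$(1-\eta)\sqrt{\Delta(\Omega)}-\delta\le\|\Gamma_0\|_F\le\sqrt{\Delta(\Omega)}+\delta .$$
*If $\Delta(\Omega)=0$, then also $\|\Gamma_0\|\le1/2$ on this event.*

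*Proof.* There are at most $2p^{2s}\le2e^{2z}$ triples $(A,U,T)$ in (4). Take $t$ to be a large constant multiple of $z$. Then the conclusions of Lemma 1 hold for all the triples with probability at least $1-e^{-z}/2$. We work on this event. The norms $|\cdot|_{[t]}$ and $|\cdot|_{[z]}$ agree up to constants.

If $T\supset S(\Omega)$, then $\lambda=0$ for every $U$ and both choices of $A$. So the minimum in (4) is at most $C$.

Choose $U\subset\mathcal O\setminus\hat T$ of size $s$ containing $S(\Omega)\setminus\hat T$. For $A\in\{\mathcal I,\mathcal J\}$, put $\Gamma_A=\Gamma(A,U\mid\hat T)$. Let $\lambda^A$ be the associated vector $\lambda$, padded with zeros to length $s$. Here $k\ell=s|A|$ and $\ell\le|A|+z$. Since $D(A,U\mid\hat T)\le C$, Lemma 1 gives
$$|\lambda^A|_1\le C\big(\sqrt{s|A|z}+z\big)$$
and a decomposition $\lambda^A=u^A+w^A$ with
$$|u^A|_\infty\le C\sqrt{s|A|},\qquad|w^A|_2\le C\sqrt{z(|A|+z)}.$$
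Taking $u^A$ to be the truncation of $\lambda^A$ at $C\sqrt{s|A|}$ makes both parts nonnegative. Therefore
$$\sum_j\lambda_j^{\mathcal I}\lambda_j^{\mathcal J}\le|u^{\mathcal I}|_\infty|\lambda^{\mathcal J}|_1+|u^{\mathcal J}|_\infty|\lambda^{\mathcal I}|_1+|w^{\mathcal I}|_2|w^{\mathcal J}|_2\le C\beta(z),$$
where we used $s\le z$. We have $\rho_j^2\le\lambda_j/m$ and $m\ge n_1/2$. Von Neumann's trace inequality now yields
$$\|\Gamma_{\mathcal I}\Gamma_{\mathcal J}^\top\|_F^2=\operatorname{tr}(\Gamma_{\mathcal I}^\top\Gamma_{\mathcal I}\Gamma_{\mathcal J}^\top\Gamma_{\mathcal J})\le\delta^2.$$
The decomposition also gives $|\lambda^A|_\infty\le C(b+z)$, so $\|\Gamma_A\|^2\le\eta$.

Standardize $X_{\mathcal I},X_{\mathcal J},X_U$ conditionally on $X_{\hat T}$, and then condition on $X_U$. By (3),
$$\sqrt{\Delta(\Omega)}=\big\|(I-\Gamma_{\mathcal I}\Gamma_{\mathcal I}^\top)^{-1/2}(\Gamma_0-\Gamma_{\mathcal I}\Gamma_{\mathcal J}^\top)(I-\Gamma_{\mathcal J}\Gamma_{\mathcal J}^\top)^{-1/2}\big\|_F .$$
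Hence $\|\Gamma_0-\Gamma_{\mathcal I}\Gamma_{\mathcal J}^\top\|_F$ lies between $(1-\eta)\sqrt\Delta$ and $\sqrt\Delta$. The triangle inequality proves the first claim. If $\Delta=0$, then $\Gamma_0=\Gamma_{\mathcal I}\Gamma_{\mathcal J}^\top$ has spectral norm at most $\eta$. ∎

### S.3 Proof of Theorem 1

We have $\beta(x+y)\le4\{\beta(x)+\beta(y)\}$. By (C1), $\beta(y)\le n(\sqrt{aby}+y)$. So Lemma 2 applies with $\delta^2\le C\psi_\alpha$ and failure probability at most $\alpha/2$.

Condition on the first subsample, in the event of Lemma 2. Let $\lambda$ refer to $(\mathcal I,\mathcal J\mid\hat T)$ on the second subsample, for which $n/4\le m\le n$. Apply Lemma 1(a) with $t=Cy$, so that it fails with probability at most $\alpha/2$. Its error term is at most $Cn\psi_\alpha$.

Under $H_0$, we have $|\lambda|_1\le\frac43n\delta^2$. Hence $\hat V<C_1n\psi_\alpha$ when $C_1$ is large. If $\Delta\ge C_2\psi_\alpha$ with $C_2$ large, then
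$$|\lambda|_1\ge m(\sqrt\Delta/2-\delta)^2\ge n\Delta/64.$$
Increasing $C_2$ if necessary gives $\hat V\ge C_1n\psi_\alpha$. ∎

### S.4 Proof of Theorem 2

We use the second moment method with sparse mixtures, as in Baraud (2002). Let $\mathcal L$ be the likelihood ratio of a mixture of alternatives against $N_p(0,I)^{\otimes n}$. By the Cauchy–Schwarz inequality, the average power of a level $\alpha$ test is at most $(\alpha\,\mathbb E_0\mathcal L^2)^{1/2}$.

Our alternatives have mean zero and covariance $\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}$, with $\|B\|^2\le1/2$. If $B'$ is an independent copy of $B$, Gaussian integration gives
$$\mathbb E_0\mathcal L^2=\mathbb E\det(I-BB'^\top)^{-n}\le\mathbb E\exp\{n\langle B,B'\rangle+n\|BB'^\top\|_F^2\}.\tag{9}$$
The inequality uses $|\log(1-w)+w|\le|w|^2$ for complex $|w|\le1/2$. It also uses Schur's bound of the sum of squared eigenvalue moduli by the squared Frobenius norm.

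Call $G$ a *uniform $d\times r$ frame* if it is uniformly distributed among $d\times r$ matrices with orthonormal columns. For such $G$ and fixed $A$,
$$\mathbb E\exp\langle A,G\rangle\le\exp\{3\|A\|_F^2/(2d)\}.\tag{10}$$
This is a standard Gaussian comparison (see Tropp, 2012), which we verify. Write a standard Gaussian matrix as $Z=G(Z^\top Z)^{1/2}$. Then $\mathbb E(Z\mid G)=(\mathbb E\varsigma)G$, where $\varsigma$ is a uniformly chosen singular value of $Z$. We have $\mathbb E\varsigma^2=d$ and $\mathbb E\varsigma^4=d(d+r+1)\le3d^2$. Hölder's inequality gives $(\mathbb E\varsigma)^2\ge d/3$, and Jensen's inequality then gives (10).

Below, $\varepsilon>0$ is sufficiently small depending on $\gamma$ and $C_0$. Each prior has $\|B\|^2\le C\varepsilon$, so the eigenvalue restriction holds.

**Step 1: the oracle term.** Let $X_{\mathcal O}$ be standard Gaussian and independent of the two groups. Take $B=\Sigma_{\mathcal J\mathcal I}=\sqrt\theta\,G$, where $G$ is a uniform $b\times a$ frame and
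$$\theta=\frac{\varepsilon\max(\sqrt{aby},y)}{na}\le\varepsilon .$$
Then $S(\Omega)=\emptyset$ and $\Delta=a\theta$. By (9), (10) and $\langle G,G'\rangle\le a$,
$$\log\mathbb E_0\mathcal L^2\le\min\Big\{n\theta a,\ \frac{3n^2\theta^2a}{2b}\Big\}+n\theta^2a\le2\varepsilon y .$$
The average power is at most $\alpha^{1/2-\varepsilon}\le1/2$. This gives the first term of (2).

**Step 2: outside effects of rank $r$.** Fix an integer $r$ with $1\le r\le\min(a,s,\sqrt x)$. Put
$$g=\max(s,x/r),\qquad h_d=\sqrt{g\max(d,x/r)}\quad\text{for }d\in\{a,b\}.$$
By (C1), $h_d\le n$ and $h_d^2\le gn$. Let $\theta_1=\varepsilon h_a/n$ and $\theta_2=\varepsilon h_b/n$.

Draw three independent matrices. The first two are uniform frames $G_1\in\mathbb R^{a\times r}$ and $G_2\in\mathbb R^{b\times r}$. The third is $H\in\mathbb R^{|\mathcal O|\times r}$, which has $s$ uniformly chosen nonzero rows filled with independent symmetric signs times $s^{-1/2}$. Since $r\le s$, the standard norm bound for sign matrices gives an absolute $K_0$ with $P(\|H\|\le K_0)\ge0.9$. The prior conditions on this event and sets
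$$B=\Sigma_{\mathcal I\cup\mathcal J,\,\mathcal O}=\begin{pmatrix}\sqrt{\theta_1}\,G_1\\\sqrt{\theta_2}\,G_2\end{pmatrix}H^\top .$$
The corresponding block of $\Omega$ is $-(I-BB^\top)^{-1}B$, so $|S(\Omega)|\le s$. Given $X_{\mathcal O}$, the two groups have covariance $I-BB^\top\preceq I$. As $H^\top H$ has unit diagonal,
$$\Delta\ge\theta_1\theta_2\|G_1H^\top HG_2^\top\|_F^2\ge\varepsilon^2rh_ah_b/n^2.\tag{11}$$

**Step 3: the second moment.** Let $Q=H^\top H'$ and $\xi_i=\operatorname{tr}(G_iQG_i'^\top)$. The exponent in (9) is at most
$$\varepsilon h_a\xi_1+\varepsilon h_b\xi_2+4\varepsilon^2g\|Q\|_F^2.\tag{12}$$
Fix the row supports of $H$ and $H'$. Let $K$ be their intersection, and let $j=|K|$. Then
$$Q=H_K^\top H_K',\qquad\|H_K\|_F^2=\|H_K'\|_F^2=jr/s.$$
Let $\mathbb E_*$ denote integration over the frames and the unconditioned signs, with the indicator of $\{\|H\|,\|H'\|\le K_0\}$ inserted. In upper bounds we may drop either half of this indicator.

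We first claim that, for $0\le u\le1/(4K_0^2)$,
$$\mathbb E_*\exp(ug\|Q\|_F^2)\le p^{Cuj}.\tag{13}$$
If $g=x/r$, this follows from $\|Q\|_F^2\le K_0^2jr/s$. If $g=s$, condition on $H'$. The variable $s\|Q\|_F^2$ is a sum of $r$ independent copies of $|H_K'^\top e|_2^2$, where $e$ is a sign vector. With $\zeta\sim N_r(0,I)$,
$$\mathbb E e^{u|H_K'^\top e|_2^2}=\mathbb Ee^{\sqrt{2u}\,e^\top H_K'\zeta}\le\mathbb Ee^{u|H_K'\zeta|_2^2}\le e^{2ujr/s}.$$
Since $r^2\le s\log p$, the product of $r$ such factors proves (13).

Next we claim that, for $(i,d)=(1,a)$ and $(i,d)=(2,b)$,
$$\mathbb E_*\exp(3\varepsilon h_d\xi_i)\le p^{C\varepsilon j}.\tag{14}$$
There are three cases.

- If $d\ge x/r$, then $h_d^2=gd$. Integrating over $G_i$ by (10) gives at most $\exp(14\varepsilon^2g\|Q\|_F^2)$, and (13) applies.
- If $d<x/r$ and $g=x/r$, then $h_d=x/r$. The bound $|\xi_i|\le\|H_K\|_F\|H_K'\|_F=jr/s$ suffices.
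- If $d<x/r$ and $g=s$, then $h_d^2=sx/r$. Write $\xi_i=\langle H_K,H_K'G_i'^\top G_i\rangle$. Integrating over the signs of $H_K$ gives at most $\exp\{9\varepsilon^2h_d^2jr/(2s^2)\}=p^{9\varepsilon^2j/2}$.

Apply Hölder's inequality with three equal exponents to (12). By (13) and (14),
$$\mathbb E_0\mathcal L^2\le0.9^{-2}\,\mathbb Ep^{C\varepsilon j}.$$
The overlap $j$ is hypergeometric, so its moment generating function is at most that of $\mathrm{Binomial}(s,s/|\mathcal O|)$ (Hoeffding, 1963). By (C2),
$$\mathbb Ep^{C\varepsilon j}\le\exp\{2p^{-\gamma}(p^{C\varepsilon}-1)\}\le\exp(2C\varepsilon/\gamma).$$
The last step uses $C\varepsilon\le\gamma$ and the convexity of $u\mapsto p^u$. Thus $\mathbb E_0\mathcal L^2\le2$ for small $\varepsilon$, and the average power is at most $\sqrt{0.2}<1/2$.

**Step 4: choice of the rank.** For $r=1$,
$$rh_ah_b\ge\tfrac12x\sqrt{(a+x)(b+x)}.$$
If $s\le\sqrt x$, this is also at least $\frac12s\sqrt{abx}$. Otherwise the rank $r=\min(a,\lfloor\sqrt x\rfloor)$ is admissible, and in both cases of the minimum
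$$rh_ah_b\ge rs\sqrt{b\max(a,x/r)}\ge\tfrac12s\sqrt{abx}.$$
So some rank makes (11) at least $\varepsilon^2\beta(x)/(4n^2)$. Of this prior and the prior in Step 1, choose the one with the larger separation. This proves the theorem. ∎

### S.5 Proof of Theorem 3

By (5) and the assumptions, $e_n\to0$. Hence $n_1=o(n)$, and Lemma 2 applies with
$$\eta\le Ce_n^{3/4},\qquad n\delta^2\le Ce_n^{1/2}\sqrt{ab}.$$
Its failure probability tends to zero because $p\to\infty$.

Take any sequence $\Omega_n\in\mathcal G(s)$. It suffices to treat subsequences along which $n\Delta/\sqrt{ab}\to h\in[0,\infty]$ and $ab$ is either constant or divergent. Let $\lambda$ refer to $(\mathcal I,\mathcal J\mid\hat T)$ on the second subsample, for which $m/n\to1$.

If $h=\infty$, Lemmas 1(a) and 2 give $\hat V/\sqrt{ab}\to\infty$ in probability. Since $q_\alpha=ab+O(\sqrt{ab})$, both probabilities in the theorem tend to one.

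If $h<\infty$, then $\|\Gamma_0\|_F\to0$ and $|\lambda|_1/\sqrt{ab}\to h$ in probability. It follows that $\|M\|_F^2/\sqrt{ab}\to h$ in probability. By (6),
$$\hat V=\|M+Z\|_F^2-ab+\operatorname{tr}\big[(E^{-1}-I)\{(M+Z)^\top(M+Z)-bI\}\big]+b(\operatorname{tr}E^{-1}-\mathbb E\operatorname{tr}E^{-1}).$$
The last term is $O_P(b\sqrt{a/n})=o_P(\sqrt{ab})$ by (7). Given $M,W$, the preceding trace has mean at most $\|E^{-1}-I\|\,\|M\|_F^2$ in absolute value. Its conditional variance is at most $\|E^{-1}-I\|^2(2ab+4\|M\|_F^2)$. Since $\|E^{-1}-I\|=o_P(1)$, this trace is also $o_P(\sqrt{ab})$.

Given $M$, the variable $\|M+Z\|_F^2$ has law $\chi^2_{ab}(\|M\|_F^2)$. Therefore $\hat V/\sqrt{ab}$ and $\{\chi^2_{ab}(n\Delta)-ab\}/\sqrt{ab}$ have the same limit law. This law is $N(h,2)$ if $ab\to\infty$, and an affine image of a noncentral chi-squared law otherwise. It is continuous in both cases, so the distribution functions converge uniformly. ∎

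### S.6 Proof of Theorem 4

Constants may now depend on the constants in (C3), and $n$ is large.

**Part (a).** Put $Y=\mathcal I\cup\mathcal J$ and
$$\Phi(T)=\operatorname{tr}(\Sigma_{YY\cdot T}-\Sigma_{YY\cdot\mathcal O}).$$
All conditional covariance matrices have eigenvalues in $[C_0^{-1},C_0]$. Consider one round, with current set $T$. Since $|T|\le sR$, its batch has $m\ge n/(4R)$. Let $\lambda_{(i)}$ be the scalar $\lambda$ for $(Y,\{i\}\mid T)$. For every $U\subset\mathcal O\setminus T$,
$$\Phi(T)-\Phi(T\cup U)=\operatorname{tr}(\Sigma_{YU\cdot T}\Sigma_{UU\cdot T}^{-1}\Sigma_{UY\cdot T})\asymp\|\Sigma_{YU\cdot T}\|_F^2\asymp\frac1m\sum_{i\in U}\lambda_{(i)}.\tag{15}$$

The batch is independent of $T$. Lemma 1(a) with $t=3\log p$ therefore holds for all $i$ and all rounds, with probability tending to one. Its error term is at most $C\sqrt{d\log p}$.

Let $U$ be the set added in this round. Let $U'\subset\mathcal O\setminus T$ have size $s$ and contain $S(\Omega)\setminus T$. The sum of the statistics over $U$ is at least their sum over $U'$, so
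$$5\sum_{i\in U}\lambda_{(i)}\ge\frac18\sum_{i\in U'}\lambda_{(i)}-Cs\sqrt{d\log p}.$$
Since $\Phi(T\cup U')=0$, (15) gives
$$\Phi(T\cup U)\le(1-c)\Phi(T)+CsR\sqrt{d\log p}/n .$$
We have $\Phi(\emptyset)\le2C_0d$. After $R$ rounds, therefore, $\Phi(T)\le Cs\sqrt d\,(\log n)^{5/2}/n$.

The Frobenius norm of a block of a positive semidefinite matrix is at most the trace of the matrix. Thus $\|\Sigma_{\mathcal I\mathcal J\cdot T}-\Sigma_{\mathcal I\mathcal J\cdot\mathcal O}\|_F\le\Phi(T)$. Moreover, $\|\Sigma_{\mathcal I\mathcal J\cdot\mathcal O}\|_F^2\asymp\Delta$, and the final statistic has $|\lambda|_1\asymp n\|\Sigma_{\mathcal I\mathcal J\cdot T}\|_F^2$.

It follows that $|\lambda|_1\le Cn\psi_{\rm poly}\log^5n$ under the null. Under the stated alternative, $|\lambda|_1\ge cn^{1+\epsilon}\psi_{\rm poly}$. Lemma 1(a) with $t=\log n$ completes the proof of (a).

**Part (b).** We reduce from (BPC) with
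$$N_1=2d,\qquad N_2=|\mathcal O|,\qquad k_1=\lfloor\sqrt d/\log n\rfloor,\qquad k_2=s.$$
Let $K$ and $S$ be the planted row and column sets, both empty under the null. The first step below is the conversion of bits to Gaussians used by Ma and Wu (2015) and Brennan et al. (2018). The second applies a linear map and adds complementary noise, a device also used by Brennan and Bresler (2020).

Put $u=\min\{1,\sqrt{n/(k_1s)}\}/\log n$, and let $\phi$ be the standard normal density. Replace each 1 by an independent $N(u,1)$ variable. Replace each 0 by an independent draw from the density proportional to $\{2\phi(v)-\phi(v-u)\}_+$. Rejection sampling from $\phi$ produces such a draw with acceptance probability at least $1/2$. So $\lceil\log^2n\rceil$ trials per entry suffice for all entries, with probability tending to one.

The function $2\phi(v)-\phi(v-u)$ is nonnegative for $v\le(\log2)/u$. Its negative part therefore has mass at most $e^{-c\log^2n}$. A fair bit is thus mapped to within $Ce^{-c\log^2n}$ of $N(0,1)$ in total variation. Up to total variation $o(1)$, the resulting matrix is
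$$\mathbf Z=u\,1_K1_S^\top+\mathbf G,$$
with $\mathbf G$ standard Gaussian.

Draw independent standard Gaussian matrices $\mathbf Y\in\mathbb R^{n\times2d}$ and $\mathbf W\in\mathbb R^{n\times|\mathcal O|}$. With probability tending to one, $\|\mathbf Y\|\le2\sqrt n$. On this event set
$$\mathbf X=\frac{\mathbf Y\mathbf Z}{2\sqrt n}+\Big(I-\frac{\mathbf Y\mathbf Y^\top}{4n}\Big)^{1/2}\mathbf W,$$
where a Cholesky factor may be used as the square root. Given $\mathbf Y$, the two noise covariances in each column add up to $I$. Hence $\mathbf X$ equals $\mathbf YB$ plus standard Gaussian noise, where $B=u1_K1_S^\top/(2\sqrt n)$.

Assign the first $d$ columns of $\mathbf Y$ to $\mathcal I$ and the others to $\mathcal J$. Given $K,S$, the rows of $(\mathbf Y,\mathbf X)$ are within total variation $o(1)$ of a Gaussian sample with
$$\Omega=\begin{pmatrix}I+BB^\top&-B\\-B^\top&I\end{pmatrix}.$$
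Under the null, $\Omega=I$. In the planted case,
$$\theta:=\|B\|^2=\frac{\min\{1,k_1s/n\}}{4\log^2n}\to0,$$
so $\Omega\in\mathcal G(s,C_0)$.

Put $\theta_A=\theta|K\cap A|/k_1$ for $A\in\{\mathcal I,\mathcal J\}$. With probability tending to one, both are at least $\theta/3$. Then
$$\Delta(\Omega)=\frac{\theta_{\mathcal I}\theta_{\mathcal J}}{(1+\theta_{\mathcal I})(1+\theta_{\mathcal J})}\ge\frac{c\min\{1,ds^2/n^2\}}{\log^6n}\ge n^{-\epsilon}\min\{1,ds^2/n^2\}.$$
A polynomial time test consistent at this separation would therefore contradict (BPC). ∎
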